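# Cube-Root Sampling Rates for Strongly Monotone Distributionally Robust Games

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately the equilibrium of a distributionally robust game can be recovered from $N$ independent samples of the reference distribution. The costs are bounded and have bounded continuous gradients, and the robust game is strongly monotone on a neighbourhood of a compact convex feasible set. For every convex, weakly compact, law invariant ambiguity set, we construct an estimator whose error is at most a constant times the cube root of an explicit error bound for a single worst-case expectation. The constant depends on the number of players but not on the dimension. For $\psi$-divergence balls with $\psi$ locally strongly convex, superlinear and of at most quadratic growth, this rate is minimax optimal up to logarithmic factors. It is $N^{-1/6}$, up to a logarithm, for the modified $\chi^2$-distance, and of exact order $(\log N)^{-1/3}$ for the Kullback–Leibler divergence. For the same balls, Sample Average Approximation (SAA) is not uniformly consistent, even on a fixed quadratic game with two players. If the game structure is dropped and only strong monotonicity is kept, no estimator is uniformly consistent. The dimension-free estimator uses an exhaustive search. A smoothed projection method attains the same bound up to a factor $n^{1/3}$ in dimension $n$.

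**Keywords** Distributional robustness, variational inequalities, monotone games, sample average approximation, minimax rates

**Mathematics Subject Classification (2020)** 90C33, 90C15, 62C20

## 1 Introduction

Let $X\subset\mathbb R^n$ be nonempty, compact and convex, with normal cone $\mathcal N_X$, and split $x=(x_1,\dots,x_r)$ into $r$ blocks. Let $\xi$ be a random vector with reference distribution $\mathbb P$, and let $\mathfrak A(\mathbb P)$ be a set of densities with respect to $\mathbb P$. The Distributionally Robust Variational Inequality (DRVI) of Sun, Shapiro and Chen [13] asks for $x$ and $\zeta_1,\dots,\zeta_r$ such that

$$0\in\big(\mathbb E_{\mathbb P}[\zeta_i\Phi_i(x,\xi)]\big)_{i=1}^r+\mathcal N_X(x),\tag{1}$$

$$\zeta_i\in\arg\max_{\zeta\in\mathfrak A(\mathbb P)}\mathbb E_{\mathbb P}[\zeta\,\phi_i(x,\xi)],\qquad i=1,\dots,r.\tag{2}$$

When $\Phi_i=\nabla_{x_i}\phi_i$, these are the equilibrium conditions of a Distributionally Robust Game (DRG), in which player $i$ minimizes the worst-case expectation of $\phi_i$.

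In [13] this problem is discretized by SAA, that is, by replacing $\mathbb P$ with an empirical distribution. For law invariant ambiguity sets, under regularity assumptions, limits of SAA solutions are shown to solve (1)–(2). The method is illustrated on a quadratic game with a modified $\chi^2$ ambiguity set. That analysis leaves open how many samples are needed and whether SAA makes good use of them. We answer both questions, in the minimax sense, for strongly monotone games and a class of divergences that contains the modified $\chi^2$-distance.

Sampling errors of worst-case *values* are well understood. Duchi and Namkoong [4] obtain minimax rates for Cressie–Read divergences, and Li [9] treats general divergences. Levy et al. [8] give dimension-free methods for convex distributionally robust optimization. In strongly convex minimization, a uniform error $\Delta$ in the objective moves the minimizer by $O(\Delta^{1/2})$, so bounds on values yield bounds on solutions. This argument does not apply to games.

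For equilibria, Sun and Xu [14] study convergence under approximation of the ambiguity sets. Pantazis et al. [11] compare Wasserstein robust equilibria with the nominal equilibrium. Finite-sample bounds are known for risk-neutral strongly monotone problems [18], and for variational inequalities whose components are Average Values-at-Risk [3]. Wang et al. [16] learn equilibria of strongly monotone Average Value-at-Risk games. They assume two-sided density bounds, and that the random part of a player's cost does not depend on the other players' decisions. The sufficient condition for monotonicity in [13, Proposition 3] imposes the same separability. We assume neither separability, nor density bounds, nor uniqueness of worst-case distributions.

We make three contributions. All concern problems with bounded data whose operator, after elimination of the densities through (2), is strongly monotone near $X$ (Assumption 1).

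- For games with any convex, weakly compact, law invariant ambiguity set, we estimate the equilibrium with error $O(\delta_N^{1/3})$ in every dimension (Theorem 2). Here $\delta_N$, defined in (4), bounds the sampling error of one worst-case expectation. A simple projection method has error $O((n\delta_N)^{1/3})$ (Theorem 1).
- For the divergence balls of Assumption 3, the cube root is optimal up to logarithmic factors (Theorem 3 and Corollary 1). For the modified $\chi^2$-distance, accuracy $\varepsilon$ takes about $\varepsilon^{-6}$ samples, whereas a single worst-case value takes about $\varepsilon^{-2}$.
- For the same balls, the worst-case error of SAA over strongly monotone games does not tend to zero (Theorem 5). Over strongly monotone DRVIs that need not be games, this is true of every estimator (Theorem 4).

Section 2 states the assumptions. Section 3 shows how to compare two points using only cost values, and explains the exponent $1/3$. Sections 4 and 5 prove the upper and lower bounds. Two technical proofs are in the Appendix.

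## 2 Formulation of the estimation problem

Let $\mathfrak A$ be a nonempty, convex and weakly compact set of probability densities in $L_1(0,1)$. We assume throughout that it is law invariant: it contains every function with the same distribution as one of its elements. Let $\Xi$ be a Borel subset of a Euclidean space. For a distribution $P$ on $\Xi$, let $\mathfrak A(P)$ consist of the densities whose law under $P$ is that of an element of $\mathfrak A$. For bounded $Z$ put

$$\mathcal R_P(Z):=\max_{\zeta\in\mathfrak A(P)}\mathbb E_P[\zeta Z].$$

We use the following standard facts; see [5, Section 4.5] and [6,12]. The set $\mathfrak A(P)$ is convex, weakly compact and closed under conditional expectations. Moreover, there is a set $\mathfrak V$ of probability measures on $(0,1]$, depending only on $\mathfrak A$, such that

$$\mathcal R_P(Z)=\sup_{\nu\in\mathfrak V}\int\mathsf{AV@R}^P_\alpha(Z)\,d\nu(\alpha),\qquad \mathsf{AV@R}^P_\alpha(Z):=\min_{\tau\in\mathbb R}\big\{\tau+\alpha^{-1}\mathbb E_P(Z-\tau)_+\big\}.\tag{3}$$

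For real $m>0$ and integers $N\ge3$ define

$$W_m(u):=\min\{1,(mu)^{-1/2}\},\qquad \delta(m):=\max_{\zeta\in\mathfrak A}\int_0^1\zeta(u)W_m(u)\,du,\qquad \delta_N:=\delta(N/\log N).\tag{4}$$

The function $\delta$ is nonincreasing and at most $1$. It tends to zero because $\mathfrak A$ is uniformly integrable. Directly from the definition,

$$\delta(m)\ge m^{-1/2}\quad(m\ge1),\qquad \delta(m/k)\le\sqrt k\,\delta(m)\quad(k\ge1).\tag{5}$$

Let $U:=\{x:\operatorname{dist}(x,X)<1\}$, and let $\Phi_i,\phi_i$ be defined on $U\times\Xi$. As in [13, Section 3.2], we eliminate the densities by setting

$$\mathfrak F_P(x):=\Big\{\big(\mathbb E_P[\zeta_i\Phi_i(x,\xi)]\big)_{i=1}^r:\ \zeta_i\in\arg\max_{\zeta\in\mathfrak A(P)}\mathbb E_P[\zeta\phi_i(x,\xi)]\Big\}.$$

Write $\mathfrak F:=\mathfrak F_{\mathbb P}$, and let $\mathbb P_N$ be the empirical distribution of $N$ independent samples from $\mathbb P$. Then (1)–(2) reads $0\in\mathfrak F(x)+\mathcal N_X(x)$, and its SAA is $0\in\mathfrak F_{\mathbb P_N}(x)+\mathcal N_X(x)$.

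**Assumption 1** *The functions $\Phi_i,\phi_i$ are measurable in $\xi$. In $x$, each $\Phi_i$ is continuous and each $\phi_i$ is continuously differentiable. The quantities $|\phi_i|$, $\|\nabla_x\phi_i\|$ and $\|\Phi_i\|$ are at most $L$ on $U\times\Xi$, and*

$$\langle g-g',x-x'\rangle\ge\|x-x'\|^2\quad\text{for all }x,x'\in U,\ g\in\mathfrak F(x),\ g'\in\mathfrak F(x').\tag{6}$$

**Assumption 2** *The problem is a game: $\Phi_i=\nabla_{x_i}\phi_i$ for $i=1,\dots,r$.*

Under Assumption 1 the problem has a solution for every $P$. Indeed, $\mathfrak F_P$ has nonempty convex values bounded by $M:=\sqrt r\,L$. Its graph is closed by weak compactness, uniform integrability and bounded convergence. Hence Kakutani's theorem applies to $(x,g)\mapsto\{\Pi_X(x-g)\}\times\mathfrak F_P(x)$, where $\Pi_X$ is the projection onto $X$; compare [11, Proposition 1].

By (6), $\operatorname{diam}U\le2M$ and the solution $x^*$ for $P=\mathbb P$ is unique. Fix $g^*\in\mathfrak F(x^*)$ with $-g^*\in\mathcal N_X(x^*)$. Then

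$$\langle g,y-x^*\rangle\ge\|y-x^*\|^2+\langle g^*,y-x^*\rangle\qquad(y\in U,\ g\in\mathfrak F(y)),\tag{7}$$

and the last term is nonnegative if $y\in X$.

**Definition 1** An *estimator* is a possibly randomized rule $\hat x$ that knows $X,\Phi,\phi,\mathfrak A,L$ and has access to $\mathbb P$ only through $N$ independent samples. For fixed $\mathfrak A,r,L$, the *minimax error* is

$$\mathcal E_N:=\inf_{\hat x}\ \sup\ \mathbb E\|\hat x-x^*\|.$$

The supremum is over all games with at most $r$ players that satisfy Assumptions 1 and 2, in all dimensions.

*Remark 1* Monotonicity in [13] refers to an operator acting on pairs $(x,\zeta)$. Substituting worst-case densities in that definition shows that it implies monotonicity of $\mathfrak F$. Condition (6) is the usual strong monotonicity of the robust game itself, and it is imposed only at the true distribution. The upper bounds below also hold when the players have different ambiguity sets, with $\delta$ replaced by its maximum over the players.

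In Sections 3 and 4, $C$ denotes constants that depend only on $r$ and $L$.

## 3 Comparison of points by cost values

Let Assumptions 1 and 2 hold. The robust costs $J_i^P(x):=\mathcal R_P(\phi_i(x,\cdot))$ are $L$-Lipschitz on $U$. We write $J_i:=J_i^{\mathbb P}$ and $\hat J_i:=J_i^{\mathbb P_N}$.

**Lemma 1** *Let $y\in U$, and let $e\in\mathbb R^n$ vanish outside block $i$. If $t\mapsto J_i^P(y+te)$ is differentiable at $0$, its derivative equals $\langle g,e\rangle$ for every $g\in\mathfrak F_P(y)$.*

*Proof* If $\zeta_i$ is a worst-case density at $y$, then $t\mapsto J_i^P(y+te)-\mathbb E_P[\zeta_i\phi_i(y+te,\xi)]$ is nonnegative and vanishes at $0$. Its derivative there is therefore zero. □

Fix $s\in(0,1)$. For distinct $x,z\in X$ let $e:=(z-x)/\|z-x\|$, and obtain $e^i$ from $e$ by setting all blocks except the $i$th to zero. For $u\in[-1,1]^r$ put $y(u):=(x+z)/2+s\sum_iu_ie^i$. This point is within distance $s$ of the midpoint of $x$ and $z$. Define

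$$D(x,z):=\frac1{2^rs}\int_{[-1,1]^r}\sum_{i=1}^r\frac{\partial}{\partial u_i}J_i(y(u))\,du,\qquad D(x,x):=0.\tag{8}$$

This quantity has three properties.

(D1) $D(z,x)=-D(x,z)$, by the substitution $u\mapsto-u$.

(D2) $D(x,z)$ is the average over $u$ of $\langle g,e\rangle$ with $g\in\mathfrak F(y(u))$. By Lemma 1, the choice of $g$ does not matter for almost every $u$.

(D3) If $D'$ is defined by (8) with other Lipschitz functions $J_i'$, then

$$|D(x,z)-D'(x,z)|\le\frac rs\max_{i,u}|J_i(y(u))-J_i'(y(u))|.$$

To see (D3), integrate the $i$th term in $u_i$ first.

**Proposition 1** *Consider two games with the same $X$ and the same blocks, both satisfying Assumptions 1 and 2. If their robust costs differ by at most $\Delta>0$ on $U$, then their equilibria satisfy $\|x^*-x'\|\le C\Delta^{1/3}$.*

*Proof* We may assume that $\Delta<1$ and $d:=\|x^*-x'\|>0$. Let $v$ be the midpoint, so that $v-x^*=de/2$. If $\|y-v\|\le s$ and $g\in\mathfrak F(y)$, then (7) gives $\langle g,v-x^*\rangle\ge d^2/4-Cs$. By (D2), $D(x^*,x')\ge d/2-Cs/d$. Likewise $D'(x',x^*)\ge d/2-Cs/d$. Adding these and using (D1) and (D3), we get

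$$d\le Cs/d+r\Delta/s.$$

Take $s=\Delta^{2/3}$. □

The exponent is sharp (Remark 2). Proposition 1 does not apply to SAA, because the sampled game need not be monotone.

## 4 Estimation of the equilibrium

We need a deviation bound for many random costs at once. Its useful feature is that the logarithm of their number is multiplied by their distance from a common reference.

**Lemma 2** *Let $N\ge3$ and $\ell\ge1$. Let $Z_0,\dots,Z_\ell$ be measurable functions bounded by $L$, and put $d_k:=\sup_\Xi|Z_k-Z_0|$. With probability at least $1-1/N$, for all $k$,*

$$|\mathcal R_{\mathbb P_N}(Z_k)-\mathcal R_{\mathbb P}(Z_k)|\le C\delta_N\Big(1+d_k\sqrt{\log\ell/\log N}\Big).$$

The proof is in the Appendix. Both of our estimators use the recursion

$$x^1\in X,\qquad x^{t+1}=\Pi_X\Big(x^t-\frac2{t+1}g^t\Big),\qquad \bar x=\sum_{t=1}^T\gamma_tx^t,\quad \gamma_t:=\frac{2t}{T(T+1)},\tag{9}$$

whose weights are taken from [7].

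**Lemma 3** *For any vectors $g^t$ with $\|g^t\|\le M$ and every $v\in X$,*

$$\sum_t\gamma_t\langle g^t,x^t-v\rangle\le\frac12\sum_t\gamma_t\|x^t-v\|^2+\frac{2M^2}T.$$

*Proof* Since $\Pi_X$ is nonexpansive,

$$\langle g^t,x^t-v\rangle\le\frac{t+1}4\big(\|x^t-v\|^2-\|x^{t+1}-v\|^2\big)+\frac{M^2}{t+1}.$$

Multiply by $t$, sum over $t$, and divide by $T(T+1)/2$. □

### 4.1 A smoothed projection method

The first method perturbs each iterate before it computes the worst-case empirical distributions. Randomized smoothing is a standard device in nonsmooth optimization [17] and in payoff-based learning in games [2]. Here it turns accurate values into an accurate operator.

**Algorithm 1** Set $s:=(n\delta_N)^{2/3}$ and $T:=\lceil1/s\rceil$. Run (9) with $g^t\in\mathfrak F_{\mathbb P_N}(x^t+su^t)$, where the $u^t$ are independent and uniform in the unit ball of $\mathbb R^n$. Return $\bar x$.

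**Theorem 1** *Suppose that Assumptions 1 and 2 hold and $n\delta_N<1$. Then Algorithm 1 satisfies $\mathbb E\|\bar x-x^*\|^2\le C(n\delta_N)^{2/3}$.*

*Proof* Let $\Delta:=\max_i\sup_U|\hat J_i-J_i|\le 2L$. Apply Lemma 2 to the costs at the points of a $1/N$-net of $U$ of size at most $(CN)^n$. Together with Lipschitz continuity and (5), this gives $\mathbb E\Delta^2\le Cn\delta_N^2$.

Condition on the sample. By Rademacher's theorem and Lemma 1, for almost every $y$ the sets $\mathfrak F(y)$ and $\mathfrak F_{\mathbb P_N}(y)$ consist of the single vectors $F(y):=(\nabla_{x_i}J_i(y))_i$ and $\hat F(y):=(\nabla_{x_i}\hat J_i(y))_i$.

Fix $x\in X$, and let $y=x+su$ with $u$ uniform in the unit ball. Denote the volume of that ball by $\omega_n$. For a Lipschitz function $f$ with $|f|\le\Delta$ and a unit vector $e$, integration along chords parallel to $e$ gives

$$|\mathbb E\,\partial_ef(y)|\le\frac{2\Delta\,\omega_{n-1}}{s\,\omega_n}\le\frac{2\sqrt n\,\Delta}s.$$

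Hence $\|\mathbb E\hat F(y)-\mathbb EF(y)\|\le\beta:=2\sqrt{rn}\,\Delta/s$. Taking expectations in (7) and using $\mathbb Ey=x\in X$, we find $\langle\mathbb EF(y),x-x^*\rangle\ge\|x-x^*\|^2-Ms$. Therefore

$$\langle\mathbb E\hat F(y),x-x^*\rangle\ge\tfrac34\|x-x^*\|^2-Ms-\beta^2.$$

Use this at $x=x^t$ in Lemma 3 with $v=x^*$, and take expectations. By convexity,

$$\tfrac14\,\mathbb E\|\bar x-x^*\|^2\le Ms+\mathbb E\beta^2+2M^2/T\le C\big(s+n^2\delta_N^2/s^2\big).$$

The choice of $s$ completes the proof. □

### 4.2 A dimension-free estimator

The dimension entered Theorem 1 twice, through the smoothing and through the net. The statistic (8) avoids the first loss, since it smooths in only $r$ directions. To avoid the second, we replace the net with points that can each be described by a few sample indices, in the spirit of sample compression [10]. We then choose among these points with Birgé's rule for combining pairwise tests [1].

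For ease of notation, suppose that two independent samples of size $N$ are available. Put

$$\varepsilon:=\delta_N^{1/3},\qquad T:=\lceil\varepsilon^{-2}\rceil,\qquad m:=\lfloor N/T\rfloor,\qquad s:=\kappa\varepsilon^2,$$

where $\kappa=\kappa(r,L)\ge1$ is fixed in the proof of Theorem 2. By (5), $T\le\lceil N^{1/3}\rceil\le N$, so $m\ge N/(2T)$. If $s\ge1$, every point of $X$ has error at most $2M\sqrt\kappa\,\varepsilon$. We may therefore assume that $s<1$.

**Algorithm 2**

1. Take $T$ disjoint batches $(\xi^{t,1},\dots,\xi^{t,m})$, $t=1,\dots,T$, from the first sample.
2. For every array $(j_{t,i})\in\{1,\dots,m\}^{T\times r}$, run (9) from a fixed $x^1$ with $g^t_i=\Phi_i(x^t,\xi^{t,j_{t,i}})$. Let $\mathcal C$ be the set of the resulting averages.
3. Define $\hat D$ by (8), with $J_i$ replaced by the robust costs $\hat J_i$ of the second sample.
4. Return a point $\hat x\in\mathcal C$ that minimizes
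$$\varrho(x):=\max\{\|z-x\|:z\in\mathcal C,\ \hat D(x,z)\le0\}.$$

We first show that $\mathcal C$ contains a point that satisfies an approximate form of (7).

**Lemma 4** *Let Assumptions 1 and 2 hold. There are a random point $z^\circ\in\mathcal C$ and a random number $\Theta\ge0$, depending only on the first sample and on auxiliary randomization, such that $\mathbb E\Theta\le C\varepsilon^2$, $\|z^\circ-x^*\|^2\le\Theta$, and*

$$\langle g,v-z^\circ\rangle\ge\tfrac14\|v-z^\circ\|^2-\Theta-C\|y-v\|\qquad(v\in X,\ y\in U,\ g\in\mathfrak F(y)).\tag{10}$$

*Proof* Let $\zeta\in\mathfrak A(\mathbb P)$. Put $S(\tau):=\mathbb P(\zeta>\tau)$, and let $\zeta^\downarrow\in\mathfrak A$ be the nonincreasing rearrangement of $\zeta$. Writing $\zeta=\int_0^\infty\mathbf 1\{\zeta>\tau\}\,d\tau$, we obtain

$$\begin{aligned}\mathbb E\Big|\frac1m\sum_{j}\zeta(\xi^{t,j})-1\Big|&\le\int_0^\infty\min\big\{2S(\tau),\sqrt{S(\tau)/m}\big\}\,d\tau\\&\le2\int_0^\infty\!\!\int_0^{S(\tau)}W_m(u)\,du\,d\tau=2\int_0^1\zeta^\downarrow W_m\,du\le2\delta(m).\end{aligned}\tag{11}$$

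By (5), $\delta(m)\le\sqrt{2T}\,\delta_N\le2\varepsilon^2$.

We now choose the array in Step 2 at random. This choice uses $\mathbb P$ and serves only the analysis. Given $x^t$, select measurably a true worst-case density $\zeta_{t,i}$ for each player, and let $F^t\in\mathfrak F(x^t)$ be the corresponding vector. Draw $j_{t,i}=j$ with probability proportional to $\zeta_{t,i}(\xi^{t,j})$, or uniformly if all these numbers vanish.

The $\ell_1$-distance between these probabilities and the numbers $\zeta_{t,i}(\xi^{t,j})/m$ is exactly $|m^{-1}\sum_j\zeta_{t,i}(\xi^{t,j})-1|$. Batch $t$ is independent of the past. Hence, by (11), $\eta^t:=F^t-g^t$ satisfies

$$\|\eta^t\|\le2M,\qquad\big\|\mathbb E[\eta^t\mid\text{past}]\big\|\le C\varepsilon^2.$$

Let $z^\circ$ be the average in (9), and put

$$V:=\sum_t\gamma_t\|x^t-x^*\|^2,\qquad A:=\sum_t\gamma_t\langle\eta^t,x^t-x^*\rangle,\qquad\bar\eta:=\sum_t\gamma_t\eta^t.$$

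Split each $\eta^t$ into its conditional mean and a martingale difference. Since $\gamma_t\le2\varepsilon^2$, orthogonality of martingale differences gives

$$\mathbb E\|\bar\eta\|^2\le C\varepsilon^2,\qquad\mathbb E|A|\le C\varepsilon^2+C\varepsilon\sqrt{\mathbb EV}.$$

By (7) and Lemma 3,

$$V\le\sum_t\gamma_t\langle F^t,x^t-x^*\rangle\le V/2+2M^2\varepsilon^2+A.$$

It follows that $\mathbb EV\le C\varepsilon^2$ and $\mathbb E|A|\le C\varepsilon^2$. Thus $\Theta:=V+|A|+2\|\bar\eta\|^2+2M^2\varepsilon^2$ satisfies $\mathbb E\Theta\le C\varepsilon^2$, and $\|z^\circ-x^*\|^2\le V\le\Theta$.

Finally, take $v,y,g$ as in (10). By (6), $\langle g,x^t-y\rangle\le\langle F^t,x^t-y\rangle-\|x^t-y\|^2$. Replacing $y$ with $v$ in this inequality costs at most $C\|y-v\|$. Average over $t$, and apply Lemma 3 and convexity:

$$\langle g,z^\circ-v\rangle\le-\tfrac12\|z^\circ-v\|^2+2M^2\varepsilon^2+A+\langle\bar\eta,x^*-v\rangle+C\|y-v\|.$$

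Since $\langle\bar\eta,x^*-v\rangle\le2\|\bar\eta\|^2+\frac14V+\frac14\|z^\circ-v\|^2$, this proves (10). □

**Theorem 2** *Suppose that Assumptions 1 and 2 hold. Then Algorithm 2 satisfies $\mathbb E\|\hat x-x^*\|^2\le C\delta_N^{2/3}$. Consequently, for every convex, weakly compact, law invariant $\mathfrak A$ and every $N\ge3$,*

$$\mathcal E_N\le C(r,L)\,\delta_N^{1/3}.$$

*Proof* Condition on the first sample and the auxiliary randomization. This fixes $\mathcal C$, $z^\circ$ and $\Theta$. For $z\in\mathcal C\setminus\{z^\circ\}$ put $d:=\|z-z^\circ\|$, and let $y_z(u)$ be the points used in (8) for the pair $(z^\circ,z)$. Apply (10) with $v=(z^\circ+z)/2$. By (D2),

$$D(z^\circ,z)\ge\frac d8-\frac{2(\Theta+Cs)}d.\tag{12}$$

For each $i$, apply Lemma 2 to the second sample, with $Z_0=\phi_i(z^\circ,\cdot)$ and the functions $\phi_i(y_z(u),\cdot)$. Here $z$ ranges over $\mathcal C\setminus\{z^\circ\}$ and $u$ over the grid of mesh $1/N$ in $[-1,1]^r$. There are $\ell\le N^{rT}(2N+1)^r$ such functions, so $\sqrt{\log\ell/\log N}\le C/\varepsilon$. Each is within $L(d+s)$ of $Z_0$. Passing from the grid to the whole cube costs at most $2L/N\le2L\varepsilon^3$. Hence, with probability at least $1-r/N$, for all $i$, $z$ and $u$,

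$$|\hat J_i(y_z(u))-J_i(y_z(u))|\le C\big(\varepsilon^3+(d+s)\varepsilon^2\big).$$

On this event (D3) gives

$$|\hat D(z^\circ,z)-D(z^\circ,z)|\le C_0(\varepsilon+d/\kappa),$$

where $C_0\ge1$ does not depend on $\kappa$. Choose $\kappa:=16C_0$. By (12), $\hat D(z^\circ,z)>0$ whenever $d>C(\varepsilon+\sqrt\Theta)$. In other words, $\varrho(z^\circ)\le C(\varepsilon+\sqrt\Theta)$.

Property (D1) also holds for $\hat D$, so at least one of $\hat D(\hat x,z^\circ)$ and $\hat D(z^\circ,\hat x)$ is nonpositive. Therefore

$$\|\hat x-z^\circ\|\le\max\{\varrho(\hat x),\varrho(z^\circ)\}=\varrho(z^\circ),$$

and $\|\hat x-x^*\|^2\le C(\varepsilon^2+\Theta)$ on the event. Its complement contributes at most $4M^2r/N\le C\varepsilon^2$ to the expectation. This proves the first claim.

For the second, split a single sample in half. By (5) this changes $\delta_N$ by at most a constant factor when $N\ge6$, and for smaller $N$ the bound is trivial. □

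## 5 Lower bounds for divergence ambiguity sets

**Assumption 3** *The set $\mathfrak A$ consists of all densities with $\int_0^1\psi(\zeta(u))\,du\le\rho$, where $\rho>0$. The function $\psi:[0,\infty)\to[0,\infty)$ is continuous and strongly convex on bounded intervals, $\psi(1)=0$, and $\psi(x)/x\to\infty$ as $x\to\infty$. For some constant $C_\psi$,*

$$\psi(kx)\le C_\psi k^2\psi(x)\qquad(k\ge1,\ x\ge2).$$

Examples are the Kullback–Leibler (KL) function $x\log x-x+1$ and the Cressie–Read functions $(x^k-kx+k-1)/(k-1)$ with $1<k\le2$. The case $k=2$ is the modified $\chi^2$-distance. From now on the positive constants $c,C$ may also depend on $\psi$ and $\rho$.

Let $h(p)$ be the largest probability that a density in $\mathfrak A$ gives to an event of reference probability $p$. By Jensen's inequality,

$$p\,\psi(h(p)/p)\le\rho.\tag{13}$$

Superlinearity then gives $h(p)\to0$ as $p\to0$. Continuity of $\psi$ gives $h(p)\ge2p$ for small $p$.

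**Lemma 5** *Under Assumption 3, $h(kp)\le C\sqrt k\,h(p)$ for $1\le k\le1/p$. Moreover, for $m\ge2$,*

$$\delta(m)\le C\,h(1/m)\log\big(e/h(1/m)\big).$$

*For the examples above, the following sharper estimates hold.*

- *For the modified $\chi^2$-distance, $h(p)\asymp\sqrt p$ and $\delta(m)\le C\sqrt{\log m/m}$.*
- *For Cressie–Read with $1<k<2$, $h(p)\asymp p^{1-1/k}$ and $\delta(m)\le Cm^{-(1-1/k)}$.*
- *For KL, $h(p)\asymp1/\log(e/p)$ and $\delta(m)\le C/\log m$.*

The proof is in the Appendix.

We use Le Cam's two-point bound [15, Chapter 2]. Suppose that two reference distributions give solutions at distance $d$, and that the two laws of the sample are at total variation distance at most $3/4$. Then every estimator has expected error at least $d/8$ under one of them.

### 5.1 The minimax rate

An event of probability $1/N$ may be missing from the sample and still change a worst-case value by $h(1/N)$. This is the mechanism of the lower bounds in [4,9]. We need a further effect: such an event uses up the divergence budget, and so changes the worst-case distribution elsewhere by a constant amount.

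Let $p:=1/N$, $h:=h(p)$ and $\Xi:=\{-1,0,1\}$. Let $\mathbb P^0$ be uniform on $\{-1,1\}$. Let $\mathbb P^1$ give mass $p$ to $0$ and mass $(1-p)/2$ to each of $\pm1$. The two laws of the sample are at total variation distance $1-(1-1/N)^N\le3/4$. Put

$$a:=\mathcal R_{\mathbb P^0}(\xi)\in(0,1],\qquad Y_t(\xi):=\mathbf 1\{\xi=0\}+ht\xi.$$

Under $\mathbb P^0$, every worst-case distribution for $Y_t$ with $t>0$ gives $\xi$ the mean $a$.

**Lemma 6** *Let Assumption 3 hold, and let $N$ be large. Under $\mathbb P^1$, for each $t\in[0,1/2]$, all worst-case distributions for $Y_t$ give $\xi$ the same mean $q(t)$. Moreover, $q(0)=0$, and $q$ is Lipschitz with a constant independent of $N$.*

*Proof* Expectations are taken under $\mathbb P^1$. The constant density satisfies Slater's condition. Hence there is $\lambda\ge0$ such that every worst-case density $\zeta_t$ maximizes

$$\mathcal L(\zeta):=\mathbb E[\zeta Y_t]-\lambda\big(\mathbb E\psi(\zeta)-\rho\big)$$

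over all densities, with $\mathcal L(\zeta_t)=\mathbb E[\zeta_tY_t]\le3h/2$.

Consider the density that puts mass $2h$ at $0$ and splits the rest equally. By (13) and $h\ge2p$, its divergence is at most $C_1:=4C_\psi\rho+\psi(0)$. Testing $\mathcal L$ with this density gives $2h-\lambda C_1\le3h/2$. Thus $\lambda\ge h/(2C_1)$.

Every density takes values in $[0,4]$ at $\xi=\pm1$. Let $\mu$ be the modulus of strong convexity of $\psi$ on this interval. For any $\zeta\in\mathfrak A(\mathbb P^1)$,

$$\mathbb E[(\zeta_t-\zeta)Y_t]\ge\mathcal L(\zeta_t)-\mathcal L(\zeta)\ge\frac{\lambda\mu}2\,\mathbb E[(\zeta_t-\zeta)^2\xi^2]\ge\frac{h\mu}{4C_1}\big(\mathbb E[(\zeta_t-\zeta)\xi]\big)^2.$$

Take $\zeta=\zeta_{t'}$, exchange the roles of $t$ and $t'$, and add. This gives $|\mathbb E[(\zeta_t-\zeta_{t'})\xi]|\le(2C_1/\mu)|t-t'|$, which proves both uniqueness of the mean and the Lipschitz bound. The symmetry $\xi\mapsto-\xi$ gives $q(0)=0$. □

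We can therefore fix $t_0\in(0,1/2]$, independent of $N$, such that $|q|\le a/2$ on $[0,t_0]$.

The next lemma shows that a steep cost shared by two players leaves room for a large perturbation of one player's cost. From here on, $w:=x_1-x_2$.

**Lemma 7** *Let $K:\mathbb R\to\mathbb R$ be twice continuously differentiable, and let $H$ be Lipschitz with $(H')^2\le4K''$ almost everywhere. Then*

$$F(x):=\big(2x_1+K'(w)+H(w),\ 2x_2-K'(w)\big)\tag{14}$$

*is strongly monotone on $\mathbb R^2$ with modulus $1$.*

*Proof* Let $v\in\mathbb R^2$ and $\omega:=v_1-v_2$. If $\omega=0$, then $\langle F(x+v)-F(x),v\rangle=2\|v\|^2$. Otherwise, with derivatives evaluated at $w+t\omega$,

$$\langle F(x+v)-F(x),v\rangle=2\|v\|^2+\int_0^1\big(K''\omega^2+H'\omega v_1\big)\,dt\ge2\|v\|^2-v_1^2.\qquad\square$$

**Theorem 3** *Let Assumption 3 hold, and let $r\ge2$ and $L\ge10$. For all large $N$,*

$$\mathcal E_N\ge c\,h(1/N)^{1/3}.$$

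*The bound holds already for two-player games on $[-1,1]^2$ that are also strongly monotone in each scenario.*

*Proof* Fix a smooth function $\beta:\mathbb R\to[t_0/2,t_0]$ with $\beta'(0)>0$ and $\beta'=0$ outside $[-1,1]$. Let $s:=Bh^{2/3}$, where the constant $B$ is chosen below, and let $K(w):=\sqrt{s^2+w^2}$. On $X=[-1,1]^2$ consider the costs

$$\phi_1=x_1^2+K(w)+\mathbf 1\{\xi=0\}+h\beta(w/s)(\xi-a),\qquad\phi_2=x_2^2+K(w).$$

For large $N$, these costs and their gradients are bounded by $10$ on $U$.

The function $\phi_1(x,\cdot)$ differs from $Y_{\beta(w/s)}$ by a constant. Hence $\mathfrak F$ is single valued and has the form (14), with $H=0$ under $\mathbb P^0$ and

$$H(w)=\frac hs\,\beta'(w/s)\big(q(\beta(w/s))-a\big)\quad\text{under }\mathbb P^1.$$

By Lemma 6, $H$ vanishes outside $[-s,s]$ and satisfies $|H|\le C_2h/s$ and $|H'|\le C_2h/s^2$, where $C_2$ is independent of $B$ and $N$. On $[-s,s]$ we have $K''\ge1/(3s)$. Choose $B$ with $B^3\ge C_2^2$. Then, on this interval,

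$$(H')^2\le C_2^2/(B^3s)\le4K''.$$

By Lemma 7, Assumption 1 holds under both distributions. The same argument with $\xi$ in place of $q(\cdot)$, and $C_2$ enlarged if necessary, applies to each scenario.

For large $N$ we have $|H|<1$, so $\pm F_i(x)>0$ when $x_i=\pm1$. The equilibrium is therefore interior and is a zero of (14). Under $\mathbb P^0$ it is the origin. Under $\mathbb P^1$ it satisfies

$$2w+2K'(w)=-H(w),\qquad2(x_1+x_2)=-H(w).$$

The first equation gives $|K'(w)|\le C_2h/s\to0$, and hence $w/s\to0$. For large $N$ it follows that $|H(w)|\ge a\beta'(0)h/(4s)$. By the second equation, the two equilibria are at distance at least $ch/s=(c/B)h^{1/3}$. Le Cam's bound completes the proof. □

*Remark 2* The robust costs of these two games differ by at most $2h$. Thus the exponent in Proposition 1 cannot be improved.

Theorems 2 and 3 and Lemma 5 give the main result.

**Corollary 1** *Let Assumption 3 hold, let $r\ge2$ and $L\ge10$, and put $\bar h_N:=h(\log N/N)$. For all large $N$,*

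$$c\,h(1/N)^{1/3}\le\mathcal E_N\le C\big(\bar h_N\log(e/\bar h_N)\big)^{1/3}.$$

*The two sides differ by a factor of at most $C\sqrt{\log N}$. For the standard divergences, the bounds are as follows, up to constants.*

| Divergence | Lower bound on $\mathcal E_N$ | Upper bound on $\mathcal E_N$ |
|---|---|---|
| modified $\chi^2$ | $N^{-1/6}$ | $N^{-1/6}(\log N)^{1/3}$ |
| Cressie–Read, $1<k<2$ | $N^{-(k-1)/(3k)}$ | $(N/\log N)^{-(k-1)/(3k)}$ |
| KL | $(\log N)^{-1/3}$ | $(\log N)^{-1/3}$ |

Assumption 2 cannot be removed.

**Theorem 4** *Let Assumption 3 hold. For every large $N$ and every estimator, there is a DRVI with $n=r=1$ that satisfies Assumption 1 with $L=3$ and has $\mathbb E|\hat x-x^*|\ge a/16$.*

*Proof* Take $X=[-1,1]$, $\Phi(x,\xi)=x-\xi$ and $\phi(x,\xi)=Y_{t_0}(\xi)$. Then $\mathfrak F(x)=x-a$ under $\mathbb P^0$, and $\mathfrak F(x)=x-q(t_0)$ under $\mathbb P^1$. The two solutions are at distance at least $a/2$, and Le Cam's bound applies. □

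### 5.2 A quadratic game on which SAA fails

The costs in Theorem 3 depend on $N$ and have large second derivatives. The following example has neither feature.

*Example 1* Let $X=[-1,1]^2$, let $a$ be as above, and put

$$\phi_1=(x_1-a/8)^2+\xi_0w+\xi_1,\qquad\phi_2=(x_2+a/8)^2+\xi_0w+\xi_2.$$

The variables $\xi_0,\xi_1,\xi_2$ are independent. The first is uniform on $\{-1,1\}$, and $\xi_i$ is Bernoulli with unknown parameter $p_i$ for $i=1,2$. The costs and their gradients are bounded by $10$ on $U$. Each scenario is a potential game whose operator has Jacobian $2I$.

For any distribution $P$ on the eight scenarios, $K_i(w):=\mathcal R_P(\xi_0w+\xi_i)$ is convex. By Danskin's theorem, $\partial K_i(w)\subset[-1,1]$ is the set of means of $\xi_0$ under the worst-case distributions of player $i$. Hence

$$\mathfrak F_P(x)=\big(2x_1-a/4+\partial K_1(w)\big)\times\big(2x_2+a/4-\partial K_2(w)\big).$$

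As before, the signs on the boundary force every solution to be interior. So $x$ is a solution exactly when there are $k_i\in\partial K_i(w)$ with

$$2w+k_1+k_2=a/2,\qquad2(x_1+x_2)=k_2-k_1.\tag{15}$$

The first equation determines $w$ uniquely, because its left side is strictly increasing in $w$.

**Theorem 5** *Consider Example 1.*

(a) *Let Assumption 3 hold, and let $p_1=p_2=1/N$. For large $N$ the game satisfies Assumptions 1 and 2. Nevertheless, for any choice of SAA solutions $\hat x_N$,*

$$\liminf_{N\to\infty}\Pr\big(\|\hat x_N-x^*\|\ge a/8\big)\ge e^{-2}.$$

(b) *Let $\psi(x)=(x-1)^2$ and $\rho\le1/2$. For every large $N$ and every estimator, there are $p_1,p_2$ for which Assumptions 1 and 2 hold and $\mathbb E\|\hat x-x^*\|\ge cN^{-1/6}$.*

*Proof* (a) Let $N$ be so large that $h(1/N)<1$. The maximum of $\xi_0w+\xi_i$ is attained only on $\{\xi_i=1\}$, and no feasible distribution is concentrated on this event. The multiplier of the divergence constraint is therefore positive, and strict convexity of $\psi$ makes the worst-case density unique. Thus $K_1=K_2$ is differentiable, and $\mathfrak F$ is the gradient of a strongly convex function with modulus $2$. This proves (6), and (15) gives $x_1^*+x_2^*=0$.

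Consider the event that exactly one observation has $\xi_1=1$ and none has $\xi_2=1$. Its probability tends to $e^{-2}$, and it is independent of the observations of $\xi_0$. Condition on this event, and let $\hat K_i$ be the function $K_i$ for $P=\mathbb P_N$.

At $w=0$, the worst-case density of player 1 is unique by the argument above. Since the ambiguity set is closed under conditional expectations, this density is a function of $\xi_1$. It puts mass $h(1/N)$ on the exceptional observation and is uniform on the others. Hence $\partial\hat K_1(0)=\{k_1\}$, with $k_1\to0$ in probability.

For player 2, every feasible density is worst-case at $w=0$. The laws of $\xi_0$ with means $a/4$ and $3a/4$ have divergence at most $3\rho/4$ from the uniform law, by convexity. By continuity of $\psi$ and the law of large numbers, $\partial\hat K_2(0)\supset[a/4,3a/4]$ with probability tending to one.

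Thus, with conditional probability tending to one, the empirical version of (15) has the unique solution $w=0$, $k_2=a/2-k_1$, $x_1+x_2=a/4-k_1$. Its distance from $x^*$ is at least $(a/4-|k_1|)/\sqrt2$, which exceeds $a/8$ when $k_1$ is small.

(b) Here $a=\sqrt\rho$. Let $0<p_i\le1/2$, $v_i:=p_i(1-p_i)$ and $Z:=\xi_0w+\xi_i$. The Cauchy–Schwarz inequality gives $(|w|+p_i)^2\le(w^2+v_i)/(1-p_i)$. Hence $1+a(Z-\mathbb EZ)/\sqrt{\operatorname{Var}Z}$ is nonnegative, and so it is the worst-case density. Therefore

$$K_i(w)=p_i+a\sqrt{w^2+v_i},\qquad K_i''(w)=av_i(w^2+v_i)^{-3/2}.$$

Set $p_2:=N^{-2/3}$ and $\theta:=N^{-1/6}/2$. We compare $p_1=p_2$ with $p_1=(1+\theta)p_2$. The KL divergence between the two laws of the sample is at most $N\theta^2p_2/(1-p_2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

In the first case, (6) holds and $x_1^*+x_2^*=0$, as in (a).

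In the second case, $1+\theta/2\le v_1/v_2\le1+\theta$ for large $N$. The ratio $K_1''/K_2''$ lies between $(v_1/v_2)^{-1/2}$ and $v_1/v_2$. So $H:=K_1'-K_2'$ satisfies

$$(H')^2\le\theta^2(K_2'')^2\le\theta^2v_2^{-1/2}K_2''\le K_2'',$$

and Lemma 7 with $K=K_2$ gives (6).

At the equilibrium, (15) gives $w>0$, so that $0<K_1'(w)\le K_2'(w)$ and $K_1'(w)\le a/4$. The last inequality implies $w^2\le v_1/15\le v_2$. For large $N$ it follows that

$$K_2'(w)\ge\frac a4-w\ge\frac a8,\qquad\frac{K_1'(w)}{K_2'(w)}=\Big(1+\frac{v_1-v_2}{w^2+v_2}\Big)^{-1/2}\le\Big(1+\frac\theta4\Big)^{-1/2}\le1-\frac\theta{16}.$$

By (15), $x_1^*+x_2^*\ge a\theta/256$. Le Cam's bound completes the proof. □

*Remark 3* Part (a) does not conflict with [13, Theorem 2], where $\mathbb P$ is fixed and $N\to\infty$. It shows that no sample size makes SAA reliable over all strongly monotone instances of one quadratic game. Algorithm 1 uses the same samples and the same worst-case subproblems, and its error on these instances tends to zero uniformly.

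## 6 Concluding remarks

For strongly monotone games with bounded data and the divergence balls of Assumption 3, the minimax error of the equilibrium is, up to logarithmic factors, the cube root of the sampling error of one worst-case value. This holds uniformly in the dimension. Both the game structure and a departure from SAA are needed to obtain it.

Two questions remain. First, Algorithm 2 enumerates up to $N^{rT}$ candidates, and we do not know whether its dimension-free rate can be attained in polynomial time. Second, Theorem 2 is not sharp for every ambiguity set. For $\mathfrak A=\{1\}$, for example, (7) and Lemma 3 give the usual rate $N^{-1/2}$. We have not determined the exact rate for divergences that grow faster than quadratically.

## 7 Appendix

**Proof of Lemma 2.** We bound the error of each Average Value-at-Risk and then integrate by means of (3). A reduction of this kind is used for bias estimates in [8]. Put $\Lambda:=\log(N\ell)$. By (5) and $d_k\le2L$, it suffices to prove that

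$$|\mathcal R_{\mathbb P_N}(Z_k)-\mathcal R_{\mathbb P}(Z_k)|\le C\big(\delta_N+d_k\,\delta(N/\Lambda)\big).\tag{A1}$$

Round all the functions down to the grid $\Gamma:=N^{-1}\mathbb Z\cap[-L-1,L+1]$. This changes each risk and each $d_k$ by at most $1/N\le\delta_N$. Since $\delta\le1$, we may assume that all $Z_k$ take values in $\Gamma$. Then $d_k\in N^{-1}\mathbb Z$.

Suppose that $0\le f\le b\mathbf 1_E$ and $u\ge1$. Bernstein's inequality, applied to $f$ and to $\mathbf 1_E$, shows that with probability at least $1-4e^{-u}$,

$$|\mathbb E_{\mathbb P_N}f-\mathbb E_{\mathbb P}f|\le Cb\Big(\sqrt{\min\{\mathbb P(E),\mathbb P_N(E)\}\,u/N}+u/N\Big).\tag{A2}$$

The application to $\mathbf 1_E$ gives $\mathbb P(E)\le2\mathbb P_N(E)+Cu/N$, which permits the minimum.

For $\tau\in\Gamma$ write

$$(Z_k-\tau)_+=f_1+f_2,\qquad f_1:=(Z_0-d_k-\tau)_+.$$

Then

$$0\le f_1\le C\,\mathbf 1\{Z_0>\tau+d_k\},\qquad0\le f_2\le2d_k\mathbf 1\{Z_k>\tau\},$$

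and $\{Z_0>\tau+d_k\}\subset\{Z_k>\tau\}$. As $k$ and $\tau$ vary, there are at most $CN$ distinct functions $f_1$, whatever the value of $\ell$. There are at most $CN\ell$ functions $f_2$. Hence, with probability at least $1-1/N$, (A2) holds for every $f_1$ with $u=C\log N$ and for every $f_2$ with $u=C\Lambda$. We work on this event.

Fix $\alpha\in(0,1]$. Put $a_1:=\sqrt{\log N/(N\alpha)}$ and $a_2:=\sqrt{\Lambda/(N\alpha)}\ge a_1$, and let

$$e_k(\alpha):=\big|\mathsf{AV@R}^{\mathbb P_N}_\alpha(Z_k)-\mathsf{AV@R}^{\mathbb P}_\alpha(Z_k)\big|.$$

For each $P\in\{\mathbb P,\mathbb P_N\}$, the minimum in (3) is attained at some $\tau\in\Gamma$, and optimality gives $P(Z_k>\tau)\le\alpha$. Evaluating each objective at the minimizer of the other, we obtain

$$e_k(\alpha)\le C\big(a_1+a_1^2+d_k(a_2+a_2^2)\big).$$

In particular, since $Z_0$ is bounded, $e_0(\alpha)\le C\min\{1,a_1\}$. If $a_2\le1$, then $e_k(\alpha)\le C(a_1+d_ka_2)$. If $a_2>1$, we use instead $e_k(\alpha)\le e_0(\alpha)+2d_k$. In both cases,

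$$e_k(\alpha)\le C\big(W_{N/\log N}(\alpha)+d_kW_{N/\Lambda}(\alpha)\big).\tag{A3}$$

Since $W_m$ is nonincreasing, $W_m(\alpha)\le\alpha^{-1}\int_0^\alpha W_m(u)\,du$. The right side is $\mathsf{AV@R}_\alpha(W_m)$ under Lebesgue measure. Thus $\int W_m\,d\nu\le\delta(m)$ for every $\nu\in\mathfrak V$. Integrating (A3) and using (3) proves (A1). □

**Proof of Lemma 5.** The first claim is trivial for $p=1$, so let $p<1$. Put $x:=h(kp)/(kp)\ge1$. Consider the density that equals $\sqrt k\,x$ on an event of probability $p$ and is constant elsewhere. It gives this event the mass $h(kp)/\sqrt k\le1$, and its other value lies in $[0,1]$. By Assumption 3 and (13), its divergence is at most

$$C_\psi kp\,\psi(\max\{x,2\})+\psi(0)\le C_3:=C_\psi\max\{\rho,\psi(2)\}+\psi(0).$$

Mix it, with weight $\min\{1,\rho/C_3\}$, with the constant density. The mixture is feasible, so $h(p)\ge c\,h(kp)/\sqrt k$.

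Writing $W_m=\int_0^1\mathbf 1\{W_m>v\}\,dv$, we get

$$\delta(m)\le\int_0^1h\big(\min\{1,1/(mv^2)\}\big)\,dv.\tag{A4}$$

By the first claim, the integrand is at most $\min\{1,Ch(1/m)/v\}$. Integration gives the general bound on $\delta(m)$.

In the examples, $\psi(x)\asymp x^k$ or $\psi(x)\asymp x\log x$ on $[2,\infty)$. The upper bounds on $h$ follow from (13). For the lower bounds, note that a density equal to $x\ge1$ on an event of probability $p$, and constant elsewhere, is feasible when $p\psi(x)\le\rho/2$ and $px$ is small enough.

For $k<2$, (A4) gives $\delta(m)\le Cm^{-(1-1/k)}$, because $v^{-2(1-1/k)}$ is integrable on $(0,1)$. For KL, splitting (A4) at $v=m^{-1/4}$ gives $\delta(m)\le m^{-1/4}+h(m^{-1/2})\le C/\log m$. For $k=2$, the Cauchy–Schwarz inequality gives

$$\delta(m)\le\sqrt{1+\rho}\,\|W_m\|_{L_2}=\sqrt{(1+\rho)(1+\log m)/m}.\qquad\square$$
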